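# Sharp Minimax Rates for Offline Learning in Combinatorial Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu et al. (2025) bounded the suboptimality gap of offline combinatorial multi-armed bandits (Off-CMAB) under two data coverage conditions. Their theorem needs a burn-in that can be exponential in the action size, ignores the variances of the arms, and carries a factor $\sqrt{\log(mn/\delta)}$ that their lower bound does not match. We propose an algorithm based on priced lower confidence bounds that removes all three limitations under the same reward conditions. With new lower bounds, this determines the minimax gap under both coverage conditions up to universal constants, at every sample size. Under 1-norm coverage we also find the exact leading constant. We then determine the constant-confidence minimax gap as an explicit function of the triggering probabilities, coverage rates and variances of the optimal action's arms, and attain it without monotonicity. For learning to rank, the improvement is polynomial in the list length.

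## 1. Introduction

Combinatorial multi-armed bandits (CMAB) model decisions assembled from many uncertain parts, such as ranked lists, routes and caches. When experiments are costly, the decision must be learned from logs. Liu et al. (2025) formalized this task as Off-CMAB and proposed the pessimistic algorithm CLCB. In the notation of Section 2, their main theorem bounds its suboptimality gap by

$$
2\alpha B_1\min\Big\{\bar K_2^*\sqrt{C_\infty^*},\ \sqrt{\bar K^*C_1^*}\Big\}\sqrt{\frac{2\log(2mn/\delta)}{n}},
\qquad\text{provided } n\ge\frac{8\log(m/\delta)}{\min_{i:p_i^*>0}q_i}.
$$

To our knowledge this remains the best general guarantee for the model. Appendix A reviews related work.

The accompanying lower bound covers one family of instances and has no dependence on $m$ or $\delta$. The upper bound says nothing until even the least important arm of the optimal action is well sampled. Two questions follow.

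*(1) What is the exact minimax gap under the two coverage conditions, and can an oracle-based algorithm attain it at every sample size? (2) What determines the gap when these two coefficients are too coarse?*

Our contributions are as follows.

**Algorithm Design:** CLCB requires all of its lower confidence bounds to hold at once. Our algorithm, P-CLCB, lets individual estimates exceed the true means and limits their *total* excess to a chosen price $\epsilon$. One event certifies all prices simultaneously, so the price can be selected from the data with $O(\log(2mn))$ oracle calls.

**Theoretical Analysis:** Theorem 1 improves both bounds above. It has no burn-in, adapts to the variances, and replaces $mn$ by an effective number of competing actions. Theorem 2 shows that the resulting rates are minimax optimal, logarithms included. With many arms, a factor $\sqrt{\log n}$ turns out to be necessary under infinity-norm coverage and avoidable under 1-norm coverage. Theorem 3 answers the second question with matching arm-by-arm bounds.

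**Practical Applications:** For cascading bandits with lists of length $k$, we gain a factor of at least $\sqrt k$, and at least $\sqrt{k\mu_1/\mu_k}$ under uniform logging. We also settle the rate of the $k$-path problem.

## 2. Problem Setting

We use the model of Liu et al. (2025). The letter $c$ denotes a positive universal constant that may change between occurrences, and $\asymp$ denotes equality up to such constants.

### 2.1 Combinatorial Bandits with Probabilistically Triggered Arms

**Base arms and feedback.** There are $m$ base arms. Their outcome vector $X\in[0,1]^m$ has unknown mean $\mu$, and its coordinates may be dependent. An action $S\in\mathcal S$ triggers a random set $\tau$ of arms, which may depend on $X$, and reveals their outcomes. The model assumes $\mathbb E[X_i\mid i\in\tau]=\mu_i$. Let $p_i^S$ be the probability that $S$ triggers $i$. Let $v_i=\mu_i(1-\mu_i)$, which bounds the variance of $X_i$.

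**Reward conditions.** The expected reward is $r(S;\mu)\ge0$. As is needed to pass estimates to an oracle, $r(S;\cdot)$ is defined on all of $[0,1]^m$. The next two conditions come from Wang and Chen (2017).

**Condition 1 (Monotonicity).** For every $S$, the function $r(S;\cdot)$ is coordinatewise nondecreasing.

**Condition 2 (1-norm triggering probability modulated smoothness).** For every $S$ and every $\nu\in[0,1]^m$,
$$|r(S;\nu)-r(S;\mu)|\le B_1\sum_i p_i^S|\nu_i-\mu_i|.$$

### 2.2 Offline Data and Performance Metric

**Offline dataset.** The learner receives $n$ i.i.d. samples $(S_t,\tau_t,(X_{t,i})_{i\in\tau_t})$ from an unknown logging distribution. Let $q_i=\Pr[i\in\tau_t]$. Let $K\ge1$ be a known bound on $\sum_iq_i$, such as the maximum number of triggered arms. The choice $K=m$ is always valid.

**Oracle and gap.** Given $\theta\in[0,1]^m$, the oracle returns an action $S$ with $r(S;\theta)\ge\alpha\max_{S'}r(S';\theta)$, where $\alpha\in(0,1]$. For an optimal action $S^*$, the gap is $\mathrm{SubOpt}(\hat S)=\alpha r(S^*;\mu)-r(\hat S;\mu)$.

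### 2.3 Data Coverage Conditions

Write $p_i^*=p_i^{S^*}$ and read $0/0$ as $0$.

**Condition 3 (Infinity-norm coverage).** $\max_i p_i^*/q_i\le C_\infty^*$ for some $C_\infty^*>0$.

**Condition 4 (1-norm coverage).** $\sum_i p_i^*/q_i\le C_1^*$ for some $C_1^*>0$.

We measure the size of $S^*$ by
$$\bar K^*=\sum_ip_i^*,\qquad \bar K_2^*=\sum_i\sqrt{p_i^*},\qquad \bar V^*=\sum_ip_i^*v_i\le \bar K^*/4.$$
For each arm, define
$$
m_i=\min\Big\{m,\frac K{q_i}\Big\},\qquad
W_i(\ell)=\min\Big\{1,\ \sqrt{\frac{\ell}{2nq_i}},\ \sqrt{\frac{2v_i\ell}{nq_i}}+\frac{2\ell}{nq_i}\Big\},
$$
with $m_i=m$ and $W_i\equiv1$ if $q_i=0$.

**Remark 1 (Intuition).** At most $m_i$ arms are covered as well as arm $i$, and $W_i(\ell)$ is its confidence width at level $e^{-\ell}$. The function $W_i$ is nonnegative, nondecreasing and concave. Hence it is subadditive, and $W_i(x\ell)\le\max\{1,x\}W_i(\ell)$. Also, $W_i(1)\ge1/(2n)$.

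## 3. P-CLCB Algorithm and Theoretical Analysis

Let $N_i$ be the number of observations of arm $i$, and let $\hat\mu_i$ be their mean. Put $G_i(x)=N_i\,\mathrm{kl}(\hat\mu_i,x)$, where $\mathrm{kl}$ is the Bernoulli relative entropy and $G_i\equiv0$ if $N_i=0$. We score the evidence against "$\mu_i=x$" by
$$
\Phi_i(x)=\frac\delta8\Big(\frac1m+\frac{N_i}{nK}\Big)f\big(G_i(x)\big),\qquad f(u)=\frac{3e^u}{(u+3)^2}.
$$

> **Algorithm 1: P-CLCB (Priced Combinatorial Lower Confidence Bound)**
>
> 1. **Input:** dataset, ORACLE, $r$, $B_1$, $K$, $\delta$.
> 2. **For** each price $\epsilon\in\mathcal P=\{0\}\cup\{2^j/n:\ 0\le j\le\lceil\log_2(mn)\rceil\}$:
>    - For every arm, set $\theta_i^\epsilon=1\wedge\min\{x+\epsilon\Phi_i(x):\ x\in[0,1],\ \Phi_i(x)\le1\}$.
>    - Call $S_\epsilon=\mathrm{ORACLE}(\theta^\epsilon)$.
> 3. **Return** $\hat S=S_\epsilon$ for a price that maximizes $r(S_\epsilon;\theta^\epsilon)-B_1\epsilon$.

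Each minimization is a one-dimensional convex problem. It is feasible because $\Phi_i(x)<1$ whenever $G_i(x)=0$.

**Theorem 1.** *Assume Conditions 1 and 2, and let $n\ge1$ and $\delta\in(0,1)$. For any fixed action $S$, $\epsilon\ge0$ and $\eta\in(0,1]$, with probability at least $1-\delta$,*
$$
\alpha r(S;\mu)-r(\hat S;\mu)\le 2B_1\epsilon+\alpha B_1\sum_ip_i^S\,W_i(\ell_i),\tag{1}
$$
*where*
$$
\ell_i=(1+\eta)\log(1+\kappa_i)+\frac c\eta\log\frac2\delta,\qquad \kappa_i=m_i\min\Big\{1,\frac{W_i(1)}\epsilon\Big\},
$$
*and $\kappa_i=m_i$ for $\epsilon=0$.*

*Let $L(M)=\log\big((2+\min\{m,M/\alpha\})/\delta\big)$. Each of the following consequences holds with probability at least $1-\delta$. Under Condition 3, for any positive $k\ge\bar K_2^*$,*
$$
\mathrm{SubOpt}(\hat S)\le c\,\alpha B_1k\sqrt{\frac{C_\infty^*L(M_\infty)}n},\qquad M_\infty=\frac{\min\{m,Kn\}}k.\tag{2}
$$
*Under Condition 4, for any positive $k\ge\bar K^*$,*
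$$
\mathrm{SubOpt}(\hat S)\le c\,\alpha B_1\sqrt{\frac{kC_1^*L(M_1)}n},\qquad M_1=\min\Big\{\frac mk,\frac{KC_1^*}{k^2}\Big\}.\tag{3}
$$
*Also under Condition 4,*
$$
\mathrm{SubOpt}(\hat S)\le c\,\alpha B_1\Big(\sqrt{\frac{\bar V^*C_1^*\log(2m/\delta)}n}+\frac{C_1^*\log(2m/\delta)}n\Big).\tag{4}
$$

*Proof Idea.* There are three steps.

1. Markov's inequality gives $\sum_i\Phi_i(\mu_i)\le1$ with high probability, under any dependence between arms. On this event, $\theta^\epsilon$ exceeds $\mu$ by at most $\epsilon$ in total.
2. Since $\Phi_i$ grows exponentially in $G_i$, the minimization lowers arm $i$ only until $G_i$ is about $\log\kappa_i$.
3. A concavity argument sums the per-arm errors without a union bound, so no burn-in is needed.

Appendix B has the details. ∎

**Remark 2 (Discussion of Theorem 1).** Up to a universal constant, (2) and (3) are never larger than the bounds of Liu et al. (2025). There are three separate gains.

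- *Burn-in.* Consider a cascade whose optimal list has $k$ items of mean $1/2$ and is always logged. The earlier theorem requires $n\ge2^{k+2}\log(m/\delta)$. Here $\bar K_2^*\le4$ and $C_\infty^*=1$, so (2) gives $O(\sqrt{\log(2m/\delta)/n})$ for every $n$.
- *Variance.* The leading term of (4) has $\bar V^*$ in place of $\bar K^*$. Section 4.1 shows that this can remove the action size entirely.
- *Logarithm.* This gain cannot come from a better analysis of CLCB. Let one action trigger all $m$ arms and pay their sum. Suppose it is always logged and all outcomes equal 1. Let $\beta=\sqrt{\log(4mn/\delta)/(2n)}\le1$ be the width used by CLCB, and add an action that triggers nothing and pays $m(1-\beta/2)$. CLCB with an exact oracle loses $m\beta/2$, whereas (3) gives $O(m\sqrt{\log(2/\delta)/n})$.

**Remark 3 (A single oracle call).** If $\mathcal P$ is replaced by one price $\epsilon$, the algorithm makes one oracle call and needs neither $B_1$ nor evaluations of $r$. Inequality (1) still holds for that price. With $\epsilon=0$ and $K=m$, it has exactly the inputs of CLCB. It then achieves (4), as well as (2) and (3) with $\log(2m/\delta)$ in place of $L$. If $k$ and the coverage coefficient are known, the single price chosen in Appendix B achieves (2) or (3) in full.

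**Lower bound result.** Take $\alpha=B_1=1$; other values of $B_1$ follow by scaling. For a class $\mathcal F$ of instances, let $\mathcal R_\delta(\mathcal F)$ be the infimum of all $t$ such that some algorithm has $\Pr[\mathrm{SubOpt}>t]\le\delta$ throughout $\mathcal F$. The algorithm may be randomized and knows $\mathcal S$ and $r$.

All classes below consist of instances with $m$ arms, finitely many actions, $\sum_iq_i\le K$, and Conditions 1 and 2. The class $\mathcal F_\infty$ also imposes Condition 3 and $\bar K_2^*\le k$. The class $\mathcal F_1$ instead imposes Condition 4 and $\bar K^*\le k$.

**Theorem 2.** *Let $k$ be an integer with $1\le k\le\min\{K,m/2\}$. Let $C_\infty^*\ge2$, $C_1^*\ge2k$ and $\delta\le1/8$. For every $n\ge1$,*
$$
\mathcal R_\delta(\mathcal F_\infty)\asymp k\min\Big\{1,\sqrt{\frac{C_\infty^*\log(M_\infty/\delta)}n}\Big\},\qquad
\mathcal R_\delta(\mathcal F_1)\asymp\min\Big\{k,\sqrt{\frac{kC_1^*\log(M_1/\delta)}n}\Big\}.
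$$
*If $\delta$ is fixed, $M_1\to\infty$ and $C_1^*\log M_1/(kn)\to0$, then*
$$
\mathcal R_\delta(\mathcal F_1)=(1+o(1))\sqrt{\frac{kC_1^*\log M_1}{2n}}.
$$
*P-CLCB attains all three without knowing $k$, $C_\infty^*$ or $C_1^*$.*

In particular, let $m\ge Kn$ and hold the remaining parameters fixed. The minimax gap then has order $\sqrt{\log n/n}$ under Condition 3 and order $1/\sqrt n$ under Condition 4.

**Arm-by-arm result.** The *profile* of an action $S$ is the list of triples $(p_i^S,q_i,v_i)$ over the arms with $p_i^S>0$. Summing over these arms, define
$$
A=\sum_ip_i^SW_i(1),\qquad \pi_i=\frac{p_i^SW_i(1)}A,\qquad
\Gamma_\delta=\sum_ip_i^S\,W_i\Big(\log\frac{2+m_i\pi_i}\delta\Big).
$$
We also consider the max-min rule
$$
\tilde S\in\arg\max_{S'\in\mathcal S}\ \inf_{\nu\in\mathcal C}r(S';\nu),\qquad \mathcal C=\Big\{\nu\in[0,1]^m:\sum_i\Phi_i(\nu_i)\le1\Big\}.
$$
We assume the maximum is attained, as it is when $\mathcal S$ is finite.

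**Theorem 3.** *Let $n\ge1$ and $\delta\in(0,1)$.*

*(i) Under Condition 2 alone, for any fixed $S$, with probability at least $1-\delta$,*
$$r(S;\mu)-r(\tilde S;\mu)\le cB_1\Gamma_\delta.$$

*(ii) Under Conditions 1 and 2, for any fixed $S$, P-CLCB satisfies $\alpha r(S;\mu)-r(\hat S;\mu)\le c\,\alpha B_1\Gamma'_\delta$ with probability at least $1-\delta$. Here $\Gamma_\delta'$ is $\Gamma_\delta$ with $\pi_i$ replaced by $\pi_i/(\alpha p_i^S)$.*

*(iii) Fix any list of $s\le m/4$ triples $(p_j,q_j,v_j)\in(0,1]^2\times[0,1/4]$ with $\sum_jq_j\le K/4$. The class $\mathcal F$ of instances whose optimal action has this profile satisfies $\mathcal R_{1/8}(\mathcal F)\asymp\Gamma_{1/8}$.*

**Remark 4 (Discussion of Theorem 3).** The lower bound uses linear monotone rewards, while (i) allows any smooth reward. Thus monotonicity has no effect on this minimax rate. We do not claim that the max-min rule is computationally efficient. Under semi-bandit feedback with an exact oracle, $\Gamma'_\delta=\Gamma_\delta$, so P-CLCB itself is optimal for every profile in (iii).

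## 4. Applications

**Table 1.** Gaps with an exact oracle. Universal constants and truncation at the largest possible gap are omitted.

| Problem | Liu et al. (2025) | This paper |
|---|---|---|
| Cascading bandits | $\tilde O(\sqrt{kC_1^*/n})$ | $\tilde O(\sqrt{r^*C_1^*/n})$, where $r^*\le1$ |
| Cascading bandits, uniform logs | $\tilde O(\sqrt{km\mu_1/(\mu_kn)})$ | $\tilde O(\sqrt{r^*m/n})$ |
| $k$-path, upper bound | $k\sqrt{C_\infty^*\log(mn/\delta)/n}$ | $k\sqrt{C_\infty^*\log(\min\{m/k,C_\infty^*\}/\delta)/n}$ |
| $k$-path, lower bound | $k\sqrt{C_\infty^*/n}$, in expectation | Matches the upper bound |

### 4.1 Offline Learning for Cascading Bandits

Items have independent Bernoulli outcomes with means $\mu_1\ge\dots\ge\mu_m$. An action is an ordered list of $k$ items, examined until the first success. Its reward is $r(S;\mu)=1-\prod_{i\in S}(1-\mu_i)$. Conditions 1 and 2 hold with $B_1=1$ (Wang and Chen, 2017, Lemma 1), and sorting is an exact oracle. Let $S^*=(1,\dots,k)$ and $r^*=r(S^*;\mu)$.

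**Corollary 1.** *Under Condition 4, for every $n$, P-CLCB satisfies*
$$\mathrm{SubOpt}(\hat S)\le c\sqrt{r^*C_1^*\log(2m/\delta)/n}$$
*with probability at least $1-\delta$. If the logged lists are uniformly random, one may take $C_1^*=m$.*

### 4.2 Offline Learning for the $k$-path Problem

The arms form $m/k$ disjoint paths, and the $k$ arms of a path share one Bernoulli outcome. An action, whether logged or returned, is a path. It reveals its arms and earns their sum.

**Corollary 2.** *Let $m/k\ge3$, $C_\infty^*\ge2$ and $\delta\le1/8$. The class of $k$-path instances satisfying Condition 3 has*
$$
\mathcal R_\delta\asymp k\min\Big\{1,\sqrt{\frac{C_\infty^*\log(\min\{m/k,C_\infty^*\}/\delta)}n}\Big\}.
$$

So neither earlier bound for this problem is tight in general. The rate stops growing with the number of paths once that number exceeds $C_\infty^*$.

## 5. Conclusion and Future Directions

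Limiting the total overestimation of the base arms gives the minimax rates of Off-CMAB under both coverage conditions, with no burn-in and with adaptation to the variances. Two questions remain at the level of individual profiles. Theorem 3(iii) is tight at constant confidence, and we have not determined its exact dependence on $\delta$. We also do not know whether an oracle-efficient algorithm can avoid the factor $1/p_i^S$ inside the logarithm of Theorem 3(ii).

# Appendix

Appendix A discusses related work. Appendices B and C prove the upper and lower bounds, and Appendix D treats the applications. Appendix E contains the lemmas used in these proofs.

## A. Extended Related Works

### A.1 Combinatorial Multi-armed Bandits

The offline model, the coverage conditions, and the decomposition into uncertainty, oracle and pessimism gaps are due to Liu et al. (2025). Their proof already passes through the per-arm sum $\sum_ip_i^*\sqrt{\log(mn/\delta)/(nq_i)}$, which (1) sharpens.

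In online learning, Liu et al. (2022) and Vial et al. (2022) used variances to remove action-size factors. Inequality (4) and Corollary 1 carry that idea to offline data. Han et al. (2025) obtain nearly minimax bounds under item-level coverage for the multinomial logit choice model.

### A.2 Offline Bandit and Reinforcement Learning

Rashidinejad et al. (2021) analyze pessimism under single-policy coverage up to logarithms. Yin and Wang (2021) give variance-dependent bounds, and Li et al. (2022) study max-min rules over $\ell_p$ confidence sets.

The closest lower bound is due to Xiao et al. (2021). For ordinary bandits with fixed counts $n_1\le n_2\le\cdots$, it has order $\max_j\sqrt{\max\{1,\log j\}/n_j}$. It already shows that the logarithm of the number of comparably sampled arms is unavoidable. Their upper bound for index rules matches it up to a further logarithm. They also rule out optimality on every individual instance. Theorem 3(iii) is consistent with this, since it is minimax over the instances that share a profile.

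Chandak et al. (2026) replace union bounds by Gaussian widths for linear bandits with a fixed design and independent Gaussian noise. Our setting has nonlinear rewards, dependent arms and outcome-dependent observations.

### A.3 Related Statistical Techniques

Several ingredients have earlier sources.

- Relative-entropy confidence bounds are standard (Garivier and Cappé, 2011). Count-dependent confidence levels appear in MOSS (Audibert and Bubeck, 2009).
- The score $\sum_i\Phi_i$ uses the calibration and averaging of e-values (Vovk and Wang, 2021). Grünwald (2023) uses e-values to bound decision losses, and Ryu et al. (2025) use betting for offline pessimism.
- Replacing $\log m$ by $\log(m/k)$ is familiar from sparse estimation (Abramovich et al., 2006).
- The lower bounds combine the methods of Assouad and Le Cam with a Hölder argument in the style of Arimoto (1973).

## B. Proof for the Upper Bound Results

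Define
$$
Z_i=\max\Big\{G_i(\mu_i),\ \big(\sqrt{nq_i}-\sqrt{N_i}\big)_+^2\Big\},\qquad
\mathcal E=\Big\{\sum_i\Phi_i(\mu_i)\le1\Big\},
$$
$$
J=\{i:N_i\ge nq_i/4\},\qquad u_i(x)=\begin{cases}G_i(x),&i\in J,\\0,&i\notin J.\end{cases}
$$
For $i\in J$ we have $\frac1m+\frac{N_i}{nK}\ge\frac1{4m_i}$, so
$$
\Phi_i(x)\ge\frac{\delta}{32m_i}f\big(u_i(x)\big).\tag{5}
$$

### B.1 Proof of Theorem 1

**The general bound.** By Lemma 2, $\mathcal E$ has probability at least $1-\delta/2$. On $\mathcal E$, the point $x=\mu_i$ is feasible in the definition of $\theta_i^\epsilon$. Therefore $\theta_i^\epsilon\le\mu_i+\epsilon\Phi_i(\mu_i)$, and $\sum_i(\theta_i^\epsilon-\mu_i)_+\le\epsilon$. Conditions 1 and 2 then give, for all actions $S'$ and all prices,
$$
r(S';\theta^\epsilon)\le r(S';\theta^\epsilon\vee\mu)\le r(S';\mu)+B_1\epsilon.\tag{6}
$$
Fix $\epsilon\in\mathcal P$. On $\mathcal E$,
$$
\begin{aligned}
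r(\hat S;\mu)&\overset{(a)}\ge r(S_\epsilon;\theta^\epsilon)-B_1\epsilon
\overset{(b)}\ge\alpha r(S;\theta^\epsilon\wedge\mu)-B_1\epsilon\\
&\overset{(c)}\ge\alpha r(S;\mu)-\alpha B_1\sum_ip_i^S(\mu_i-\theta_i^\epsilon)_+-B_1\epsilon.
\end{aligned}
$$
Here (a) uses (6) at the selected price together with the selection rule. Step (b) uses the oracle guarantee and Condition 1, and step (c) uses Condition 2.

By Lemma 5, the last sum is at most $\sum_ig_i(Z_i)$, where
$$
g_i(z)=p_i^S\,W_i\Big((1+\eta)\log(1+\kappa_i)+\frac c\eta\Big(\log\frac2\delta+z\Big)\Big).
$$
These functions are deterministic, concave and nondecreasing. By Lemma 3, outside an event of probability $\delta/2$ we may replace every $Z_i$ by $\log(17/\delta)\le c\log(2/\delta)$. This proves (1) for $\epsilon\in\mathcal P$, with $B_1\epsilon$ in place of $2B_1\epsilon$.

Every other value of $\epsilon$ reduces to this case.

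- If $1/(2n)\le\epsilon\le m$, use a price in $\mathcal P\cap[\epsilon,2\epsilon]$. This does not increase any $\kappa_i$.
- If $\epsilon<1/(2n)$, use price 0. It gives the same $\kappa_i$, because $W_i(1)\ge1/(2n)$.
- If $\epsilon>m$, price 0 bounds the left side of (1) by $\alpha B_1m\le2B_1\epsilon$.

From now on take $S=S^*$, and restrict all sums to arms with $p_i^*>0$.

**Price zero.** With $\epsilon=0$ and $\eta=1$, we have $\ell_i\le c\log(2m/\delta)$. The coverage conditions and the Cauchy–Schwarz inequality give
$$
\sum_i\frac{p_i^*}{\sqrt{q_i}}\le\bar K_2^*\sqrt{C_\infty^*},\qquad
\sum_i\frac{p_i^*}{\sqrt{q_i}}\le\sqrt{\bar K^*C_1^*},\qquad
\sum_ip_i^*\sqrt{\frac{v_i}{q_i}}\le\sqrt{\bar V^*C_1^*}.
$$
This proves (4). It also proves (2) and (3) when the minimum in $L$ equals $m$. Since $W_i\le1$, we also obtain
$$\mathrm{SubOpt}(\hat S)\le\alpha B_1\bar K^*\le\alpha B_1\bar K_2^*.\tag{7}$$

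**Infinity-norm coverage.** Write $C=C_\infty^*$, and take $\eta=1$ and $\epsilon=\alpha k\sqrt{C/n}$. The arms with $p_i^*<C/n$ contribute at most $\sum_i\sqrt{p_i^*}\sqrt{C/n}\le k\sqrt{C/n}$ to the sum in (1).

Let $H$ be the set of remaining arms. Each has $q_i\ge1/n$, so both $|H|$ and $m_i$ are at most $\min\{m,Kn\}=kM_\infty$. For $i\in H$,
$$
\kappa_i\le\frac{m_i}{\epsilon\sqrt{nq_i}}\le\frac{M_\infty}{\alpha\sqrt{p_i^*}},
\qquad\text{and hence}\qquad
\sum_{i\in H}\frac{\sqrt{p_i^*}}k\,\kappa_i\le\frac{M_\infty^2}\alpha.
$$
The weights $\sqrt{p_i^*}/k$ sum to at most 1, and $\sqrt{\ell_i}$ is a nonnegative, increasing, concave function of $\kappa_i$. Jensen's inequality gives
$$
\sum_{i\in H}p_i^*W_i(\ell_i)\le k\sqrt{\frac Cn}\sum_{i\in H}\frac{\sqrt{p_i^*}}k\sqrt{\ell_i}
\le k\sqrt{\frac Cn}\sqrt{2\log\Big(1+\frac{M_\infty^2}\alpha\Big)+c\log\frac2\delta}.
$$
This completes the proof of (2).

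**1-norm coverage.** Take $\epsilon=\alpha\sqrt{kC_1^*/n}$, and put $\rho_i=k/(C_1^*q_i)$. Then $\sum_ip_i^*\rho_i\le k$ and $m_i\le kM_1\max\{1,\rho_i\}$. Consequently,
$$
\kappa_i\le\frac{m_i}{\epsilon\sqrt{nq_i}}=\frac{m_i\sqrt{\rho_i}}{\alpha k}\le\frac{M_1}\alpha\max\{1,\rho_i\}^{3/2}.
$$
It follows that $\log(1+\kappa_i)\le\log(1+M_1/\alpha)+\rho_i$, and so
$$
\sum_ip_i^*\ell_i\le k\Big[(1+\eta)\log\Big(1+\frac{M_1}\alpha\Big)+\frac c\eta\log\frac2\delta\Big].
$$
By Cauchy–Schwarz, $\sum_ip_i^*W_i(\ell_i)\le\big(\frac{C_1^*}{2n}\sum_ip_i^*\ell_i\big)^{1/2}$. Substituting into (1) yields
$$
\mathrm{SubOpt}(\hat S)\le\alpha B_1\sqrt{\frac{kC_1^*}{2n}}\Big(\sqrt{(1+\eta)\log(1+M_1/\alpha)}+c\sqrt{\log(2/\delta)/\eta}\Big).\tag{8}
$$
Taking $\eta=1$ completes the proof of (3). ∎

### B.2 Proof of Theorem 3(i) and (ii)

Sums run over the arms with $p_i^S>0$. Put $b_i=\log((2+m_i\pi_i)/\delta)$. Since $b_i\ge\log(2/\delta)$, Remark 1 gives
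$$
A\le c\,\Gamma_\delta,\qquad \sum_ip_i^SW_i\big(18\log(17/\delta)\big)\le c\,\Gamma_\delta.\tag{9}
$$

**Part (i).** On $\mathcal E$ we have $\mu\in\mathcal C$. The definition of $\tilde S$ and Condition 2 give
$$
r(\tilde S;\mu)\ge\inf_{\nu\in\mathcal C}r(\tilde S;\nu)\ge\inf_{\nu\in\mathcal C}r(S;\nu)\ge r(S;\mu)-B_1\sup_{\nu\in\mathcal C}\sum_ip_i^S|\mu_i-\nu_i|.
$$
Fix $\nu\in\mathcal C$. Write $u_i=u_i(\nu_i)$ and $t_i=(u_i/2-b_i)_+$, so that $t_i=0$ for $i\notin J$. Then
$$
\sum_i\pi_it_i\overset{(a)}\le\sum_{i\in J}\frac{\delta e^{u_i/2}}{m_i}\overset{(b)}\le128\sum_{i\in J}\Phi_i(\nu_i)\le128.
$$
Step (a) uses $x_+\le e^x$ and $e^{b_i}\ge m_i\pi_i/\delta$. Step (b) uses (5) and $f(u)\ge e^{u/2}/4$, which holds because $f(u)e^{-u/2}$ is minimized at $u=1$.

Now $(\sqrt{u_i}+3\sqrt{Z_i})^2\le4b_i+4t_i+18Z_i$. Lemma 4 and Remark 1 give
$$
\sum_ip_i^S|\mu_i-\nu_i|\le4\Gamma_\delta+A\sum_i\pi_i(1+4t_i)+\sum_ip_i^SW_i(18Z_i).
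$$
The middle term is at most $513A$. The last term does not depend on $\nu$. By Lemma 3 and (9), the right side is therefore at most $c\,\Gamma_\delta$ for all $\nu\in\mathcal C$, with probability at least $1-\delta/2$. Intersecting with $\mathcal E$ proves (i).

**Part (ii).** Apply (1) with $\eta=1$ and $\epsilon=\alpha A$. Then $\kappa_i\le m_i\pi_i/(\alpha p_i^S)$, so the sum in (1) is at most $c\,\Gamma'_\delta$ by Remark 1. The price term is covered by (9), since $\Gamma_\delta\le\Gamma'_\delta$. ∎

## C. Proof for the Lower Bound Results

**Construction.** A *block* with parameters $(M,d,p,q)$ consists of $M$ disjoint paths of $d$ arms each. The arms of a path share one Bernoulli outcome, and different paths are independent. One hidden path has mean $\mu\ge1/2$, and the others have mean $\mu-\Delta$, where $0<\Delta\le1/4$.

An instance consists of independent blocks indexed by $j$. Any unused arms have outcome 0 and are never triggered. There are two kinds of feasible actions.

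- A *regular action* selects one path in each block. It triggers the selected path of block $j$ with probability $p_j$, and earns the sum of the triggered outcomes.
- The *probe* triggers each path of block $j$ independently with probability $q_j$, and earns 0.

Triggering is independent of the outcomes, so Conditions 1 and 2 hold with $B_1=1$. The log always plays the probe. The data from each block then form the experiment of Lemma 6.

Let $a_j$ be the hidden path of block $j$, and let $\hat a_j$ be the path selected by the learner. If the learner returns the probe, set $\hat a_j=1$. In either case,
$$
\mathrm{SubOpt}\ge Y:=\sum_jd_jp_j\Delta_j\,\mathbf 1\{\hat a_j\ne a_j\}.\tag{10}
$$

### C.1 Proof of Theorem 2

The upper bounds follow from (2), (3) and (7). The asymptotic upper bound follows from (8), since $\eta$ can be arbitrarily small.

For the lower bounds, use one block with $\mu=1/2$, for which $W(\ell)=\min\{1,\sqrt{\ell/(2nq)}\}$. If its instances lie in $\mathcal F$, then (10) and Lemma 6(a,b) give
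$$
\mathcal R_\delta(\mathcal F)\ge c\,dp\,\min\Big\{1,\sqrt{\frac{\log(M/\delta)}{nq}}\Big\}.\tag{11}
$$
We use the fact that $\lfloor x\rfloor\ge\sqrt x$ for $x\ge2$.

**1-norm coverage.** The assumptions imply $M_1\ge2$. Take
$$(M,d,p,q)=(\lfloor M_1\rfloor,\ k,\ 1,\ k/C_1^*).$$
The block has $Mk\le m$ arms and $\sum_iq_i=Mk^2/C_1^*\le K$. Also $\bar K^*=k$ and $\sum_ip_i^*/q_i=C_1^*$. It lies in $\mathcal F_1$, and (11) is the claimed bound.

For the leading constant, keep these parameters and choose $\mu$ and $\Delta$ as in Lemma 6(c). The hypotheses ensure $\Delta\to0$. For a uniformly random hidden path, with probability tending to 1 the gap is at least
$$
k\Delta=\sqrt{\frac{kC_1^*\log\lfloor M_1\rfloor}{2(1+2\eta)n}}.
$$
Letting $\eta\downarrow0$ proves the claim.

**Infinity-norm coverage.** Write $C=C_\infty^*$. For a positive integer $b\le m/(2k)$, take
$$
M=\Big\lfloor\min\Big\{\frac m{kb},\frac{KCb}k\Big\}\Big\rfloor\ge2,\qquad d=kb,\qquad p=\frac1{b^2},\qquad q=\frac1{Cb^2}.
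$$
Then $Md\le m$, $Mdq\le K$, $\bar K_2^*=k$ and $p/q=C$. By (11),
$$
\mathcal R_\delta(\mathcal F_\infty)\ge ck\min\Big\{\frac1b,\sqrt{\frac{C\log(M/\delta)}n}\Big\}.\tag{12}
$$

If $M_\infty\le(KC/k)^4$, choose $b=1$. Then $M\ge M_\infty^{1/8}$, and (12) proves the claim.

Otherwise $M_\infty>16$, and we choose $b=\lfloor M_\infty^{1/8}\rfloor$. Then $m/(kb)\ge M_\infty^{7/8}\ge2$ and $KCb/k\ge2b\ge M_\infty^{1/8}$, so $M\ge M_\infty^{1/16}$. Moreover,
$$
\frac nC\ge\frac{M_\infty}{KC/k}\ge M_\infty^{3/4}.
$$
Since $\log x\le\sqrt x$, this gives $\sqrt{C\log M_\infty/n}\le M_\infty^{-1/8}\le1/b$. Hence (12) is at least $ck\sqrt{C\log M_\infty/n}$. The choice $b=1$ separately gives $ck\min\{1,\sqrt{C\log(1/\delta)/n}\}$. The larger of these two bounds has the claimed order. ∎

### C.2 Proof of Theorem 3(iii)

Part (i) gives the upper bound. For the lower bound, use one block for each triple $(p_j,q_j,v_j)$. Choose its hidden mean $\mu_j\ge1/2$ so that $\mu_j(1-\mu_j)=v_j$, and set
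$$
d_j=1,\qquad M_j=\lfloor2+m_j\pi_j/2\rfloor,\qquad \Delta_j=W_j(\log M_j)/100.
$$
Since $\sum_j\pi_j=1$, $m_j\le m$ and $m_jq_j\le K$, we have
$$
\sum_jM_j\le2s+\frac m2\le m,\qquad \sum_jM_jq_j\le2\sum_jq_j+\frac K2\le K.
$$
The optimal action selects the hidden paths, so it has the prescribed profile.

Draw the hidden paths independently and uniformly. For estimating $a_j$, the data from other blocks act only as independent randomness. Lemma 6(a) therefore gives $\mathbb EY\ge Q/4$, where $Q=\sum_jp_j\Delta_j$. Since $0\le Y\le Q$, we get $\Pr[Y\ge Q/8]\ge1/7>1/8$. The same holds for some fixed choice of hidden paths, so $\mathcal R_{1/8}(\mathcal F)\ge Q/8$.

Finally, $M_j^2\ge2M_j\ge2+m_j\pi_j$. Thus $\log(8(2+m_j\pi_j))\le5\log M_j$, and Remark 1 gives $Q\ge\Gamma_{1/8}/500$. ∎

## D. Proof for the Applications

**Proof of Corollary 1.** For $i\le k$ we have $p_i^*=\prod_{l<i}(1-\mu_l)$. Hence $\bar V^*\le\sum_ip_i^*\mu_i=r^*$. Put $x=C_1^*\log(2m/\delta)/n$. By (4), the gap is at most $c(\sqrt{r^*x}+x)$. It is also at most $r^*$, and $\min\{r^*,x\}\le\sqrt{r^*x}$. This proves the bound.

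Under uniform logging, item $i$ occupies position $j$ with probability $1/m$. The $j-1$ items before it are distinct, so it is then examined with probability at least $\prod_{l<j}(1-\mu_l)=p_j^*$. Thus $q_i\ge\bar K^*/m$, and $\sum_ip_i^*/q_i\le m$. ∎

**Proof of Corollary 2.** For the upper bound, apply (3) and (7) with $K=k$ and $C_1^*=kC_\infty^*$.

For the lower bound, let $M=\lfloor\min\{m/k-1,C_\infty^*\}\rfloor\ge2$. Give the first $M$ paths the means of Lemma 6 with $\mu=1/2$, and give all other paths mean 0. Log each of the first $M$ paths with probability $1/C_\infty^*$, and put the remaining probability on path $M+1$. Condition 3 holds, and every wrong path loses at least $k\Delta$. Lemma 6(a,b) gives (11) with $d=k$, $p=1$ and $q=1/C_\infty^*$. Since $\log M\asymp\log\min\{m/k,C_\infty^*\}$, the claim follows. ∎

## E. Auxiliary Lemmas

**Lemma 1 (Hoeffding, 1963, Theorem 1).** *Let $\bar X$ be the average of $N$ independent $[0,1]$-valued variables with common mean $\mu$. For $t\ge0$,*
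$$\Pr[\bar X>\mu,\ N\,\mathrm{kl}(\bar X,\mu)>t]\le e^{-t}.$$
*The same bound holds with $\bar X<\mu$.*

**Lemma 2 (Validity of the scores).** *We have $\Pr[\mathcal E]\ge1-\delta/2$. Also, $\Pr[Z_i>t]\le3e^{-t}$ for all $i$ and $t\ge0$.*

*Proof.* Fix $i$, and condition only on the indicators $\mathbf 1\{i\in\tau_1\},\dots,\mathbf 1\{i\in\tau_n\}$. Because the samples are i.i.d., the observed outcomes of arm $i$ are then independent with mean $\mu_i$. Lemma 1 gives $\Pr[G_i(\mu_i)>t\mid N_i]\le2e^{-t}$. Since $f$ is increasing,
$$
\mathbb E[f(G_i(\mu_i))\mid N_i]\le2\Big(f(0)+\int_0^\infty f'(t)e^{-t}\,dt\Big)=2\int_0^\infty f(t)e^{-t}\,dt=2.
$$
Therefore $\mathbb E\sum_i\Phi_i(\mu_i)\le\frac\delta4\sum_i(\frac1m+\frac{q_i}K)\le\frac\delta2$. Markov's inequality proves the first claim.

The count $N_i$ is binomial with parameters $(n,q_i)$, and $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$. Lemma 1 gives $\Pr[(\sqrt{nq_i}-\sqrt{N_i})_+^2>t]\le e^{-t}$. Adding the two tail bounds proves the second claim. ∎

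**Lemma 3 (Summing without a union bound).** *Let $g_i:[0,\infty)\to\mathbb R$ be deterministic, concave and nondecreasing, and let $t_0=\log(17/\delta)$. With probability at least $1-\delta/2$, we have $\sum_ig_i(Z_i)\le\sum_ig_i(t_0)$.*

*Proof.* Let $s_i\ge0$ be a supergradient of $g_i$ at $t_0$. Then
$$\sum_ig_i(Z_i)\le\sum_ig_i(t_0)+\sum_is_i(Z_i-t_0).$$
If all $s_i$ vanish, we are done. Otherwise put $\bar Z=\sum_is_iZ_i/\sum_is_i$. Markov's inequality, convexity and Lemma 2 give
$$
\Pr[\bar Z>t_0]\le\mathbb E(\bar Z-t_0+1)_+\le\max_i\mathbb E(Z_i-t_0+1)_+\le3e^{1-t_0}\le\delta/2.\qquad∎
$$

**Lemma 4 (From evidence to distance).** *For every arm $i$ and every $x\in[0,1]$ with $u_i(x)<\infty$,*
$$|\mu_i-x|\le W_i\Big(\big(\sqrt{u_i(x)}+3\sqrt{Z_i}\big)^2\Big).$$

*Proof.* Drop the index $i$. We may assume $\lambda=nq>0$ and $D=|\mu-x|>0$. Let $I$ be the closed interval between $\mu$ and $x$, and let $\bar v=\max_{y\in I}y(1-y)$. Then
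$$D^2/4\le\bar v\le\min\{1/4,\ v+D\}.$$
The lower bound comes from the midpoint of $I$. The upper bound holds because $y(1-y)$ is 1-Lipschitz.

The second derivative of $\mathrm{kl}(y,b)$ in $y$ is $1/(y(1-y))$. Hence $\mathrm{kl}(a,b)\ge(a-b)^2/(2\bar v)$ for $a,b\in I$.

Suppose $N\ge\lambda/4$. Let $a$ be the projection of $\hat\mu$ onto $I$. For each endpoint $b$ of $I$, the point $a$ lies between $\hat\mu$ and $b$, so $\mathrm{kl}(a,b)\le\mathrm{kl}(\hat\mu,b)$. Summing $|a-b|$ over the two endpoints gives
$$D\sqrt N\le\sqrt{2\bar v}\,\big(\sqrt{u(x)}+\sqrt Z\big).$$
Also $\sqrt\lambda\le\sqrt N+\sqrt Z$ and $D\le2\sqrt{\bar v}$. Therefore
$$D\sqrt\lambda\le\sqrt{2\bar v}\,\big(\sqrt{u(x)}+(1+\sqrt2)\sqrt Z\big).$$

If instead $N<\lambda/4$, then $\sqrt\lambda\le2\sqrt Z$, so $D\sqrt\lambda\le\sqrt{2\bar v}\cdot2\sqrt2\sqrt Z$.

In both cases $D^2\le2\bar v\ell/\lambda$, where $\ell=(\sqrt{u(x)}+3\sqrt Z)^2$. Using $\bar v\le1/4$ gives $D\le\sqrt{\ell/(2\lambda)}$. Using $\bar v\le v+D$ and solving the quadratic inequality gives $D\le\sqrt{2v\ell/\lambda}+2\ell/\lambda$. Finally, $D\le1$. ∎

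**Lemma 5 (Shortfall of a priced bound).** *For every arm $i$, $\epsilon\ge0$ and $\eta\in(0,1]$,*
$$
(\mu_i-\theta_i^\epsilon)_+\le W_i\Big((1+\eta)\log(1+\kappa_i)+\frac c\eta\Big(\log\frac2\delta+Z_i\Big)\Big).
$$

*Proof.* We may assume $\theta_i^\epsilon<\mu_i$. Then $\theta_i^\epsilon=x+\epsilon\Phi_i(x)$ for some $x$ with $\Phi_i(x)\le1$. Write $u=u_i(x)$ and $Z=Z_i$. By Lemma 4,
$$
\max\{\mu_i-\theta_i^\epsilon,\ \epsilon\Phi_i(x)\}\le\mu_i-x\le W_i\big((\sqrt u+3\sqrt Z)^2\big).\tag{13}
$$
If $i\notin J$, then $u=0$ and the claim follows.

Suppose $i\in J$. Since $(\sqrt u+3\sqrt Z)^2\le6(u+3)(1+Z)$, inequality (13) and Remark 1 give
$$\epsilon\Phi_i(x)\le6(u+3)(1+Z)W_i(1).$$
Combining this with $\Phi_i(x)\le1$ gives $\Phi_i(x)\le6(u+3)(1+Z)\kappa_i/m_i$. By (5),
$$
e^u\le\frac{64\,(u+3)^3(1+Z)\,\kappa_i}\delta.
$$
Take logarithms and use $3\log(u+3)\le\frac\eta4(u+3)+3\log\frac{12}\eta$. This yields
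$$
\Big(1-\frac\eta4\Big)u\le\log(1+\kappa_i)+\frac c\eta\Big(\log\frac2\delta+Z\Big).
$$
Finally,
$$(\sqrt u+3\sqrt Z)^2\le\Big(1+\frac\eta4\Big)u+9\Big(1+\frac4\eta\Big)Z,\qquad \frac{1+\eta/4}{1-\eta/4}\le1+\eta.$$
Substituting into (13) proves the lemma. ∎

**Lemma 6 (Finding a hidden coin).** *Consider $M\ge2$ independent coins. Under $P_a$, coin $a$ has mean $\mu\in[1/2,1]$ and the others have mean $\mu-\Delta$. In each of $n$ i.i.d. rounds, all coins are tossed and a random subset is revealed. The subset is independent of the tosses, its law does not depend on $a$, and it contains each coin with probability $q>0$. Let $W$ be the width function for $q$ and $v=\mu(1-\mu)$. For any randomized estimator $\hat a$, put $\sigma=\frac1M\sum_aP_a[\hat a=a]$.*

*(a) If $\Delta=W(\log M)/100$, then $\sigma\le3/4$.*

*(b) If $\mu=1/2$, $\delta\le1/8$ and $\Delta=W(\log(1/\delta))/100$, then $\max_aP_a[\hat a\ne a]>\delta$.*

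*(c) Fix $\eta\in(0,1]$. Let $\mu=1/2+\Delta$ and $2(1+2\eta)nq\Delta^2=\log M$. If $M\to\infty$ and $\Delta\to0$, then $\sigma\to0$ uniformly over estimators.*

*Proof.* Let $P_0$ give every coin mean $\mu-\Delta$, and let $\Lambda_a=dP_a/dP_0$. Then $\mathbb E_0\Lambda_a^{1+\eta}=(1-q+qh_\eta)^n$, where
$$
h_\eta=\frac{\mu^{1+\eta}}{(\mu-\Delta)^\eta}+\frac{(1-\mu)^{1+\eta}}{(1-\mu+\Delta)^\eta}.
$$
Apply Hölder's inequality to $\sigma=\frac1M\sum_a\mathbb E_0[\Lambda_a\mathbf 1\{\hat a=a\}]$, using $\sum_aP_0[\hat a=a]\le1$. This gives
$$
\sigma^{1+\eta}\le M^{-\eta}\exp\big(nq(h_\eta-1)\big).\tag{14}
$$

(a) We have
$$h_1-1=\frac{\Delta^2}{(\mu-\Delta)(1-\mu+\Delta)}\le\frac{4\Delta^2}{v+\Delta}.$$
Put $t=\log M/(nq)$. Then $\Delta\le\sqrt{2vt}/50$ or $\Delta\le t/25$. In either case $h_1-1\le0.16\,t$. Inequality (14) with $\eta=1$ gives $\sigma\le M^{-0.42}\le2^{-0.42}<3/4$.

(b) Using $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$,
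$$
\mathrm{KL}(P_1,P_2)=nq\big[\mathrm{kl}(\tfrac12,\tfrac12-\Delta)+\mathrm{kl}(\tfrac12-\Delta,\tfrac12)\big]\le10nq\Delta^2\le\tfrac15\log\tfrac1\delta.
$$
The Bretagnolle–Huber inequality states that $P(F)+P'(F^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for any probability measures $P,P'$ and event $F$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Hence
$$P_1[\hat a\ne1]+P_2[\hat a=1]\ge\tfrac12\delta^{1/5}>2\delta.$$

(c) A Taylor expansion gives
$$h_\eta=\tfrac12\big[(1+2\Delta)^{1+\eta}+(1-2\Delta)^{1+\eta}\big]=1+\big(2\eta(1+\eta)+o(1)\big)\Delta^2.$$
By (14), $\sigma^{1+\eta}\le M^{-\eta^2/(1+2\eta)+o(1)}\to0$. ∎
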